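# A Randomized Nearly Linear Time Approximation for Weighted Node Cover, with Ratio Governed by Local Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted node cover problem can be approximated within a factor of two in linear time. The best published ratios below two come from semidefinite programs. They are $2-\Omega(1/\sqrt{\log n})$ for graphs with $n$ nodes, and $2-\Omega(\log\log\Delta/\log\Delta)$ for graphs of maximum degree $\Delta$. Let $r\ge2$ be the least integer such that every ball of radius $r$ in the graph has at most $r^{r^2}$ nodes. We give a randomized algorithm that achieves ratio $2-\Omega(1/r)$ with high probability, using $(n+m)\log^{O(1)}n$ arithmetic operations on a graph with $m$ edges. On every graph the ratio is $2-\Omega(\sqrt{\log\log n/\log n})$, which improves the first bound. It also recovers the second bound up to the constant in the $\Omega$, and on some graphs it is much better than either. The algorithm subtracts node weights along short walks, which it finds by a stationary random process that can be simulated locally.

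## 1. Introduction

Hochbaum [H82], following work of Nemhauser and Trotter [NT], obtained a factor of two approximation for weighted node cover by linear programming. Bar-Yehuda and Even [BE81] obtained the same factor in linear time; we call their method the BE algorithm. Gusfield and Pitt [GP] generalized it. Their main theorem proves the factor of two by treating weight subtractions as tax payments.

A smaller constant is unlikely. Khot and Regev [KR] proved that achieving one is NP-hard under the Unique Games Conjecture, and a recent preprint [O] removes the conjecture. Algorithmic progress has therefore been in the second order term. The ratio $2-\Omega(\log\log n/\log n)$ is due to [BE85] and [MS]. Halperin [Ha] obtained $2-(2-o(1))\ln\ln\Delta/\ln\Delta$, and Karakostas [Ka] obtained $2-\Omega(1/\sqrt{\log n})$. These last two results use semidefinite programming and are the best published bounds we know. The standard semidefinite relaxation has integrality gap $2-O(\sqrt{\log\log n/\log n})$, even with triangle and pentagonal inequalities [HMM].

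This paper improves Karakostas's ratio and brings the running time back to within a polylogarithmic factor of the BE algorithm. Theorem 1 gives a randomized algorithm with ratio $2-c/r(G)$, where $r(G)$ measures the growth of balls in $G$. A ratio of $2-\Omega(\sqrt{\log\log n/\log n})$ for all graphs is one special case, and the order of Halperin's bound is another. The constant $c$ is very small and the polylogarithmic factor is large, so the improvement is asymptotic.

Section 2 presents the algorithm and proves its accuracy, assuming a procedure that finds suitable walks. Section 3 constructs that procedure. Section 4 applies the result to the resource sharing problem of [GP] with two alternatives per job. An appendix supplies two standard subroutines.

### 1.1. Definitions

Let $G$ be a simple graph with $n$ nodes, $m$ edges and positive node weights $w$. A *node cover* is a set of nodes meeting every edge, and $I$ denotes one of minimum weight. For a function $f$ on nodes we write $f(S)=\sum_{v\in S}f(v)$. A *ball of radius $r$* consists of the nodes within $r$ edges of a given node.

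**Definition:** The *growth radius* $r(G)$ is the least integer $r\ge2$ such that every ball of radius $r$ has at most $r^{r^2}$ nodes.

Time is measured in arithmetic operations, with square roots, rounding and random choices at unit cost. The notation $\tilde O$ hides a fixed power of $\log n$, and "with high probability" means with probability at least $1-n^{-2}$ in the lemmas. We assume that $n$ exceeds a large absolute constant, since smaller instances can be solved exactly. The norm $\|\cdot\|$ is Euclidean, and $e_a$ is the unit vector of node $a$.

We use one fact about random signs twice. Let $\xi=\langle h,u\rangle$, with $h$ a uniformly random sign vector. Since $\mathbb E\xi^4\le3\|u\|^4$, the Paley–Zygmund inequality and symmetry give

$$\Pr[|\xi|\ge\|u\|/2]\ge3/16,\qquad \Pr[\xi\ge\|u\|/2]\ge3/32.\tag{1}$$

## 2. The Algorithm and Its Accuracy

The algorithm takes an integer parameter $r\ge200$, with $r=O(\log n)$. Put

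$$c_1=10^{-8},\quad \gamma=\frac{c_1}{2^{15}r},\quad \varepsilon=\frac\gamma8,\quad \beta=\frac1{1024\sqrt r},\quad B=\Big\lfloor\frac{\ln r}5\Big\rfloor .$$

Let $d$ be the least multiple of $B$ that is at least $C_0\ln n$, where $C_0$ is a large absolute constant.

**Definition:** A *split* of a weighted graph is a partition $(V_0,V',V_1)$ of its nodes such that every neighbor of a node of $V_0$ lies in $V_1$, and $2w(V_1)+w(V')$ is at most $2(1+\varepsilon)$ times the weight of an optimal cover.

**Lemma 1:** With high probability, a split can be found in time $\tilde O(n+m)$.

Most of the work is done on the subgraph $G'$ induced by $V'$. It will carry positive integer weights $\omega(v)\ge\deg(v)$, with total $W=\tilde O(n+m)$. Let $\Lambda$ be the diagonal matrix with entries $\omega(v)^{-1/2}$, and put

$$R=2^{20}r^6(1+\log_2W),\qquad T=\lceil16R\ln n/c_1\rceil .$$

**Lemma 2:** Let $M$ be a symmetric matrix indexed by $V'$, with $\tilde O(W)$ nonzero entries and eigenvalues in $[0,T]$. Let $X=e^{-M}/\operatorname{tr}e^{-M}$. In time $\tilde O(W)$ we can compute vectors $u_a\in\mathbb R^d$, $a\in V'$, such that with high probability:

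1. $\sum_a\omega(a)\|u_a\|^2=W$.
2. $\|u_a+su_b\|^2\le2W\,(e_a+se_b)^{\top}\Lambda X\Lambda(e_a+se_b)$ for all $a,b$ and $s=\pm1$.
3. $\|u_a\|_1\ge\sqrt d\,\|u_a\|/20$ for all $a$.

Lemmas 1 and 2 are proved in the appendix.

**Definition:** For a walk $P$ from $a$ to $b$ with $k$ edges, let $\chi_P=e_a-(-1)^ke_b$. The *displacement* of $P$ is $\|u_a-(-1)^ku_b\|^2$. In a list of $N$ walks, the *load* of a node is $W/N$ times the number of edges of the walks incident to it, counted with multiplicity. The list is a *bundle* if:

- $N=\tilde O(W)$, and each walk has between $1$ and $r$ edges;
- each node $v$ has load at most $R\,\omega(v)$;
- the average displacement is at least $c_1$.

**Lemma 3:** Suppose every ball of radius $r$ in $G'$ has at most $r^{r^2}$ nodes. Let $A\subseteq V'$ have $\omega(A)\ge W/256$, and suppose $\|u_a\|^2\le32$ and $\|u_a\|_1\ge\sqrt d/40$ for all $a\in A$. In time $\tilde O(W)$, with high probability, we can find either an independent set $U$ with $\omega(U)\ge\beta W$, or a bundle whose walks stay in $A$.

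Lemma 3 is proved in section 3.

**Algorithm COVER($r$)**

0) Find a split $(V_0,V',V_1)$ of $G$. If $V'$ is empty, output $V_1$ and stop. Otherwise set $\Gamma=(n+2m)/(\varepsilon w(V'))$ and $\omega(v)=\lceil\Gamma w(v)\rceil+\deg(v)$ for $v\in V'$. Set $M\leftarrow0$, and $\ell(v)\leftarrow0$ for all $v\in V'$.

1) Compute vectors $u_a$ for $M$ by lemma 2. Let $Z=\{a:\|u_a\|^2>32\}$.

2) IF $\sum_{a\in Z}\omega(a)\|u_a\|^2\ge W/2$, let $F$ be the diagonal matrix with ones on $Z$ and zeros elsewhere, and GO TO 4).

3) Apply lemma 3 to $A=\{a:\ 1/4\le\|u_a\|^2\le32,\ \ell(a)\le\omega(a)/2\}$. IF it returns an independent set $U$, GO TO 6). Otherwise it returns a bundle of $N$ walks. Increase each $\ell(v)$ by the load of $v$ divided by $1024rT$, and let $F=\frac WN\sum_P\Lambda\chi_P\chi_P^{\top}\Lambda$.

4) Set $M\leftarrow M+F/(2R)$. IF this step has been executed fewer than $T$ times, GO TO 1).

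5) Find a split of $G'$ for the weights $\omega-\ell$, and let $U$ be its first part.

6) Output $H=V_1\cup(V'-U)$.

Since $U$ is independent and all neighbors of $V_0$ lie in $V_1$, the output is a node cover.

### 2.1. Why pay along walks?

In the language of [GP], $\ell(v)$ is the tax paid for node $v$. Payments are made in equal amounts at the two ends of an edge, so every cover receives at least half of the total. To beat the factor of two we need every cover to receive noticeably more than half.

This happens when payments fall on edges with both ends in the cover. A walk with no such edge alternates between the cover and its complement, so the status of its first node determines that of its last. The matrix $M$ steers the choice of walks until no set of nodes can satisfy nearly all of these parity conditions.

### 2.2. Accuracy of the algorithm

**Theorem 1:** There are an absolute constant $c>0$ and a randomized algorithm, running in time $\tilde O(n+m)$, that always outputs a node cover $H$ and with probability at least $1-1/n$ satisfies

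$$w(H)\le\Big(2-\frac c{r(G)}\Big)w(I).$$

**Proof:** Let $s^*$ be the least integer $s\ge2$ with $s^{s^2}\ge n$. Run COVER($200s$) for $s=2,\dots,s^*$, abandoning any run in which a subroutine returns nothing or exceeds its time bound. Also run the BE algorithm, and output the lightest cover found. Since $W\le(1+1/\varepsilon)(n+2m)$ and $T=\tilde O(1)$, the total time is $\tilde O(n+m)$.

Consider the run with $s=r(G)$ and $r=200s$. A ball of radius $r$ has at most $(s^{s^2})^{200}\le r^{r^2}$ nodes. There are only $\tilde O(1)$ subroutine calls, so we may assume that all of them succeed, provided their hypotheses hold. We check those first.

*The hypotheses.* The loads of a bundle sum to at most $2rW$, so $\ell(V')\le W/512$ throughout. Hence the nodes with $\ell(a)>\omega(a)/2$ weigh at most $W/256$. In step 3, the nodes with $1/4\le\|u_a\|^2\le32$ contribute at least $W/4$ to $\sum_a\omega(a)\|u_a\|^2$, so they weigh at least $W/128$. Thus $\omega(A)\ge W/256$. Part 3 of lemma 2 gives the required bound on $\|u_a\|_1$.

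Since $T\ge R$ and only nodes of $A$ receive payments, we always have $\ell\le3\omega/4$. The weights in step 5 are therefore positive.

Every $F$ is positive semidefinite with norm at most $2R$. In step 3 this follows from $(x_a\pm x_b)^2\le2x_a^2+2x_b^2$ and the bound on loads. Hence $M$ satisfies the hypotheses of lemma 2.

*Every cover receives more than half of the payments.* Suppose step 5 is reached. Let $F_i$ be the matrix of round $i$, and let $X_i$ be the matrix $X$ at the start of that round. The Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric matrices, together with $e^{-x}\le1-x/2$ on $[0,1]$, shows that round $i$ multiplies $\operatorname{tr}e^{-M}$ by at most $1-\operatorname{tr}(X_iF_i)/(4R)$. This trace starts at no more than $n$, and it is at least $e^{-\zeta^{\top}M\zeta}$ for every unit vector $\zeta$. Taking logarithms,

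$$\sum_i\zeta^{\top}F_i\zeta\ \ge\ \frac12\sum_i\operatorname{tr}(X_iF_i)-2R\ln n.\tag{2}$$

Let $C$ be any cover of $G'$. Put $z_a=1$ for $a\in C$ and $z_a=-1$ otherwise, and take $\zeta_a=z_a\sqrt{\omega(a)/W}$.

If $F_i$ comes from step 2, then $\omega(Z)\le W/32$ gives $\zeta^{\top}F_i\zeta\le1/32$, while part 2 of lemma 2 with $a=b$ gives $\operatorname{tr}(X_iF_i)\ge1/4$. If $F_i$ comes from step 3, the same part gives $\operatorname{tr}(X_iF_i)\ge c_1/2$. Since $1/8-1/32\ge c_1/4$, inequality (2) yields

$$\sum_{\text{bundles}}\frac1N\sum_P\langle\chi_P,z\rangle^2\ \ge\ \frac{c_1T}4-2R\ln n\ \ge\ \frac{c_1T}8 .$$

Now $\langle\chi_P,z\rangle^2\le4$, and it is zero unless $P$ has an edge with both ends in $C$. Each such edge contributes $W/(1024rTN)$ to $\ell(C)-\ell(V')/2$, and other edges contribute zero. Therefore

$$\ell(C)\ge\ell(V')/2+\gamma W .$$

The split in step 5 gives $(\omega-\ell)(V')-\omega(U)\le2(\omega-\ell)(C)+2\varepsilon W$. Combining the two inequalities,

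$$\omega(C)\ge W/2+\gamma W-\omega(U)/2-\varepsilon W.\tag{3}$$

*The ratio.* We have $\omega\ge\Gamma w$ and $W-\Gamma w(V')\le\varepsilon\Gamma w(V')$. Hence $\omega(S)\ge\alpha W$ implies $w(S)\ge(\alpha-\varepsilon)w(V')$ for any $S\subseteq V'$.

Suppose first that $\omega(U)\ge\gamma W$. This includes the case that $U$ came from step 3, since $\beta\ge\gamma$. Then $w(U)\ge(7\gamma/8)w(V')$, so

$$w(H)\le(1-7\gamma/8)\big(2w(V_1)+w(V')\big)\le(2-\gamma)w(I).$$

Otherwise, apply (3) to $C=I\cap V'$. It gives $\omega(C)\ge(1/2+3\gamma/8)W$, so $w(I)\ge(1/2+\gamma/4)w(V')$. Then

$$w(H)\le\Big(w(V_1)+\frac{w(V')}2\Big)+\frac{w(V')}2\le\Big(1+\frac\gamma8\Big)w(I)+\Big(1-\frac\gamma4\Big)w(I).$$

In both cases the ratio is at most $2-\gamma/8$, and $\gamma$ is an absolute constant divided by $r(G)$. □

### 2.3. Specializations

**Corollary 1:** With probability at least $1-1/n$, the algorithm of theorem 1 achieves ratio $2-\Omega(\sqrt{\log\log n/\log n})$ on every graph, and ratio $2-\Omega(\log\log\Delta/\log\Delta)$ on graphs of maximum degree $\Delta\ge3$.

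**Proof:** A ball of radius $s$ has at most $\min\{n,(\Delta+1)^s\}$ nodes. So $r(G)\le s$ for any $s\ge2$ with $s^{s^2}\ge n$ or $s^s\ge\Delta+1$. □

Theorem 1 can be much stronger than both bounds. For large $s$, take the Cartesian product of a cubic graph with any graph on at most $s^{s^2}/4^s$ nodes. Its growth radius is at most $s$, so the ratio is $2-\Omega(1/s)$. Yet $n$ can be arbitrarily large, and $\log\Delta/\log\log\Delta$ can be of order $s^2$.

### 2.4. Earlier chaining arguments

The idea of joining edges that are stretched in a random direction into long paths is due to Arora, Rao and Vazirani [ARV]. It was sharpened by Lee [L] and applied to node cover in [Ka]. The use of a growing projection threshold comes from [Ha]. Manurangsi and Trevisan [MT] use a form of Lee's argument in which $n$ is replaced by the number of points in a geometric ball.

Our outer loop is the matrix multiplicative weights method of Arora and Kale [AK]. Sherman [Sh] made chaining algorithmic in that framework for sparsest cut; see also [Ko] and [KS]. His chains survive with probability $n^{-\delta}$, which costs a factor $n^{\delta}$ in time for a fixed $\delta>0$.

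We avoid that loss by giving every walk its own direction, and adjusting the direction after each step so that the process is stationary. Two tools are borrowed for this. The recursive tests of section 3.1 are adapted from Kapralov, Mitrović, Norouzi-Fard and Tardos [KMNT]. The coupling of section 3.2 is a version of Marton's [M], implemented from samples in the manner of Beigi, Etesami, Mahmoody and Najafi [BEMN].

## 3. Finding the Walks

In this section we prove lemma 3, and we assume its hypotheses throughout. Put $J=2r^3$. The maximum degree of $G'$ is at most $r^{r^2}\le2^{J/2}$. For $S\subseteq V'$, let $\tau(S)$ be the minimum $\omega$-weight of a cover of the subgraph induced by $S$.

For a *direction* $h\in\{-1,1\}^d$, let

$$S_h=\{a\in A:\langle h,u_a\rangle\ge t\},\qquad t=\sqrt B/80 .$$

These sets are fairly large. Divide the coordinates into $B$ equal blocks. For $a\in A$, the norms of the blocks of $u_a$ sum to at least $\|u_a\|_1\sqrt{B/d}\ge2t$. Applying (1) to each block shows that, for uniform $h$, we have $a\in S_h$ with probability at least $(3/32)^B\ge r^{-1/2}$. Hence $\mathbb E\,\omega(S_h)\ge4\beta W$.

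The procedure first tries $\lceil\beta^{-1}\ln^2n\rceil$ uniform directions. For each, it removes from $S_h$ the cover found by the BE algorithm. This leaves an independent set of weight at least $\omega(S_h)-2\tau(S_h)$. If $\mathbb E\,\tau(S_h)\le\beta W$, that quantity has mean at least $2\beta W$ and never exceeds $W$. Each try then yields weight at least $\beta W$ with probability at least $\beta$, and we are done. So we assume from now on that

$$\mathbb E\,\tau(S_h)>\beta W.\tag{4}$$

### 3.1. Taking one step

We cannot afford to compute a matching in $S_h$ for every walk. Instead we sample a single edge locally.

**Definition:** For $0\le j\le\log_2W$, let $V^{(j)}=\{v:2^j\le\omega(v)<2^{j+J}\}$.

**Lemma 4:** There are randomized procedures STEP$_j(S,a)$ that return a neighbor of $a$ or fail. They use $O(2^j)$ operations and tests of membership in $S$. The probability $\sigma_j(a,b)$ of returning $b$ has these properties:

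1. It is zero unless $a,b\in S\cap V^{(j)}$.
2. $\omega(a)\sigma_j(a,b)=\omega(b)\sigma_j(b,a)$.
3. $\sum_j\sum_{a,b}\omega(a)\sigma_j(a,b)\ge\tau(S)/(32J)-2^{1-J/2}W$.

**Proof:** Give each node $v$ exactly $\omega(v)$ slots, one for each neighbor and the rest empty. A *probe* at $v$ picks a uniformly random slot. We define runs and trials by mutual recursion, always with fresh randomness.

- A *run* of $v$ reaches level $0$ if $v\in S$. Having reached level $k$, it reaches level $k+1$ if $\omega(v)\ge2^{k+1}$ and a $k$-trial at $v$ passes.
- A *$k$-trial* at $v$ makes $2^k$ probes. For each probe that finds a neighbor, it starts a run of that neighbor, stopped at level $k$. A run is charged $2^i$ on reaching level $i$. The trial passes if the total charge to these runs is at most $2^{k-1}$, and it stops as soon as this budget is exceeded.

By induction, a $k$-trial makes at most $2^{k+1}$ probes in all. Indeed, each $i$-trial of one of its runs follows a charge of $2^i$ within the budget, so these trials together make at most $2\cdot2^{k-1}$ probes.

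Let $p_k(v)$ be the probability that a run of $v$ reaches level $k$. Let $\theta_k(v)$ be the probability that a $k$-trial at $v$ passes.

STEP$_0$ makes one probe at $a$, and returns the neighbor $b$ found if $a,b\in S\cap V^{(0)}$. For $j=k+1$, STEP$_j$ does the following.

1) Fail unless $a\in V^{(j)}$ and a run of $a$ reaches level $k$.

2) Make $2^k+1$ probes at $a$, with runs stopped at level $k$. Fail unless exactly one run, of a node $b$, reaches level $k$, and the others have total charge at most $2^{k-1}$.

3) Return $b$ if $b\in V^{(j)}$ and a $k$-trial at $b$ passes. Otherwise fail.

Step 2 can stop once the total charge exceeds $2^{k+2}$, so the cost is $O(2^j)$. Runs with total charge at most $2^{k-1}$ cannot reach level $k$. Hence, for adjacent $a,b\in V^{(j)}$,

$$\sigma_j(a,b)=p_k(a)\,(2^k+1)\,\frac{p_k(b)}{\omega(a)}\,\theta_k(a)\,\theta_k(b).$$

So for every $j$, including $j=0$, and all such $a,b$,

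$$\omega(a)\sigma_j(a,b)=s_j\,p_j(a)p_j(b),\qquad\text{where } s_j\ge2^{j-1}\text{ depends only on }j.\tag{5}$$

This proves parts 1 and 2.

For part 3, put

$$\lambda_i(v)=\frac{2^i}{\omega(v)}\sum_{b\sim v}p_i(b),\qquad L(v)=\sum_ip_i(v)\lambda_i(v).$$

If a $k$-trial at $v$ were carried to completion, its expected charge would be $2^k\sum_{i\le k}\lambda_i(v)$. Markov's inequality gives $1-\theta_k(v)\le2\sum_{i\le k}\lambda_i(v)$.

Let $v\in S$ and $2^j\le\omega(v)$. Since $p_i(v)$ is nonincreasing in $i$, and $\lambda_i(v)\le2^{J/2}2^{i-j}$,

$$1-p_j(v)=\sum_{k<j}p_k(v)(1-\theta_k(v))\le2\sum_{i<j}(j-i)p_i(v)\lambda_i(v)\le2JL(v)+2^{1+J/2}\sum_{s>J}s2^{-s}.$$

The last term is less than $1/8$. Thus $L(v)<1/(16J)$ implies $p_j(v)\ge3/4$.

Suppose both ends of an edge $ab$ inside $S$ had $L<1/(16J)$. Say $\omega(a)\le\omega(b)$, and take $j=\lfloor\log_2\omega(a)\rfloor$. Then $L(a)\ge2^jp_j(a)p_j(b)/\omega(a)\ge9/32$, a contradiction. So the nodes with $L\ge1/(16J)$ cover all edges inside $S$, and

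$$\sum_j\sum_a\sum_{b\sim a}2^jp_j(a)p_j(b)=\sum_a\omega(a)L(a)\ge\frac{\tau(S)}{16J}.$$

By the degree bound, the terms with $\omega(a)\ge2^{j+J}$ sum to at most $2^{1-J/2}W$. The same holds for the terms with $\omega(b)\ge2^{j+J}$. Every other nonzero term has $a,b\in V^{(j)}$, so part 3 follows from (5). □

We now choose a level. Draw $a$ with probability $\omega(a)/W$ and $h$ uniformly, and let $q_j$ be the probability that STEP$_j(S_h,a)$ succeeds. By (4) and lemma 4,

$$\sum_jq_j\ge\frac\beta{32J}-2^{1-J/2}\ge\frac\beta{64J}.$$

Let $\alpha_j=\omega(V^{(j)})/W$, and let $J^*\le1+\log_2W$ be the number of levels. Since $\sum_j\alpha_j\le J$, some level has

$$q_j\ge\frac{\beta}{128J}\Big(\frac{\alpha_j}J+\frac1{J^*}\Big).$$

Fix this $j$ and write $q=q_j$. Since $r\ge200$,

$$q\ge q_0:=\frac\beta{128JJ^*},\qquad \frac{\alpha_j}q\le\frac{128J^2}\beta=2^{19}r^{6.5}\le r^9.\tag{6}$$

**Definition:** Let $\pi$ be the distribution of $(a,h)$ in this experiment, conditioned on success. Let $\pi_a$ be the distribution of $h$ given $a$ under $\pi$.

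We need three properties of $\pi$.

*Stationarity.* Suppose $(a,h)\sim\pi$, and repeat STEP$_j(S_h,a)$ until it returns a node $b$. The probability of $(a,b,h)$ is proportional to $\omega(a)\sigma_j(a,b)$, evaluated for $S_h$. This is symmetric in $a$ and $b$, so $(b,h)\sim\pi$.

*Small relative entropy.* Let $q(a)$ be the probability of success given $a$. Node $a$ has probability $\omega(a)q(a)/(qW)$ under $\pi$, and $\pi_a(h)\le2^{-d}/q(a)$. Let $K$ be the relative entropy of $\pi_a$ with respect to the uniform distribution, averaged over $a$. By Jensen's inequality and (6),

$$K\le\mathbb E\ln\frac1{q(a)}\le\ln\mathbb E\frac1{q(a)}\le\ln\frac{\alpha_j}q\le9\ln r.\tag{7}$$

*Conditional sampling.* To draw from $\pi_a$ with the first $i$ coordinates prescribed, complete this prefix uniformly and call STEP$_j$, repeating both until success. If one repetition succeeds with probability $q'>0$, the pair consisting of $a$ and the prefix has probability $\omega(a)2^{-i}q'/(qW)$ under $\pi$. So whenever that pair is distributed as under $\pi$, the expected number of repetitions is at most $1/q$.

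### 3.2. Adjusting the direction

Displacement is measured with alternating signs, so after a step in direction $h$ we would like to take one in direction $-h$. The next procedure moves $-h$ to a nearby direction $y$ that has the correct distribution.

**Procedure TURN($a,h$)**

Set $x=-h$. For $i=1,\dots,d$, do the following with fresh randomness.

1) Make $d-1$ independent draws from $\pi_a$ with prefix $h_1,\dots,h_{i-1}$. The first list consists of $x_i$ and the negatives of the $i$th coordinates of these draws.

2) Make $d$ independent draws from $\pi_a$ with prefix $y_1,\dots,y_{i-1}$. The second list consists of their $i$th coordinates.

3) For $s=\pm1$, let $f_s$ and $f'_s$ be the fractions of entries equal to $s$ in the two lists. Set $y_i=-x_i$ with probability $\varphi_i=\max\{0,1-f'_{x_i}/f_{x_i}\}$, and $y_i=x_i$ otherwise.

Return $y$.

**Lemma 5:** Suppose $(a,h)\sim\pi$, and let $D\in\mathbb R^d$ be any random vector determined before TURN is called. Then $(a,y)\sim\pi$, and

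$$\mathbb E|\langle y+h,D\rangle|\le26\sqrt{\ln r}\,\big(\mathbb E\|D\|^2\big)^{1/2}.$$

**Proof:** Condition on $a$ and the first $i-1$ coordinates of $x$ and $y$. Those coordinates of $y$ were computed without looking at $x_i,\dots,x_d$. So the first list consists of $d$ independent samples from the conditional distribution of $x_i$, and it is independent of the second list.

Given all the fractions, $x_i$ therefore equals $s$ with probability $f_s$. Hence $y_i$ equals $s$ with probability

$$\min\{f_s,f'_s\}+\max\{0,f_{-s}-f'_{-s}\}=f'_s.$$

The mean of $f'_s$ is the probability under $\pi_a$ that coordinate $i$ is $s$, given the prefix $y_1,\dots,y_{i-1}$. It follows that $y\sim\pi_a$ given $a$.

Given the fractions, the mean of $\varphi_i^2$ is $(f-f')^2/f$, where $f\ge f'$ are the two fractions for a sign with $f_s\ge f'_s$ and $f_s>0$. Let $\bar x_i$ and $\bar y_i$ be the averages of the two lists. Using $(\sqrt p-\sqrt{1/2})^2\le2(p-1/2)^2$, we get

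$$\frac{(f-f')^2}f\le4(\sqrt f-\sqrt{f'})^2\le16(f-\tfrac12)^2+16(f'-\tfrac12)^2=4\bar x_i^2+4\bar y_i^2 .$$

The average of $d$ independent signs with mean $\mu$ has second moment at most $\mu^2+1/d$. By Pinsker's inequality, $\mu^2$ is at most twice the relative entropy of one such sign with respect to a fair sign. The chain rule for relative entropy now bounds each of $\sum_i\mathbb E\bar x_i^2$ and $\sum_i\mathbb E\bar y_i^2$ by $2K+1$. With (7),

$$\sum_i\mathbb E\varphi_i^2\le16K+8\le169\ln r .$$

Given everything that precedes its coin toss, including $D$, coordinate $i$ is flipped with probability $\varphi_i$. Hence $\mathbb E|\langle y-x,D\rangle|\le2\,\mathbb E\sum_i\varphi_i|D(i)|$, where $D(i)$ is the $i$th coordinate of $D$. The Cauchy–Schwarz inequality completes the proof. □

### 3.3. Assembling a bundle

**Procedure WALK**

1) Draw $(a_0,h_0)\sim\pi$, by repeating the experiment that defines $\pi$ until it succeeds.

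2) For $i=0,\dots,r-1$: repeat STEP$_j(S_{h_i},a_i)$ until it returns a node $a_{i+1}$, and set $h_{i+1}=\text{TURN}(a_{i+1},h_i)$.

3) Output the nonempty initial segment of the walk $a_0,\dots,a_r$ that has the largest displacement.

By stationarity and lemma 5, all the pairs $(a_i,h_i)$ and $(a_{i+1},h_i)$ have distribution $\pi$. So WALK makes $O(rd^2/q)$ calls to STEP$_j$ in expectation, and its expected time is $\tilde O(2^j)$.

**Lemma 6:** The output of WALK has expected displacement at least $2c_1$.

**Proof:** Put $D_i=(-1)^iu_{a_i}-u_{a_0}$ and $g_i=(-1)^{i+1}h_i$. The expected displacement is $\rho^2$, where $\rho=(\mathbb E\max_i\|D_i\|^2)^{1/2}$.

Both $a_i$ and $a_{i+1}$ lie in $S_{h_i}$, so

$$\langle g_i,D_{i+1}-D_i\rangle=\langle h_i,u_{a_i}+u_{a_{i+1}}\rangle\ge2t.$$

Summing by parts gives

$$2tr\le\langle g_{r-1},D_r\rangle-\sum_{i=1}^{r-1}\langle g_i-g_{i-1},D_i\rangle.\tag{8}$$

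Here $g_i-g_{i-1}=\pm(h_i+h_{i-1})$, and $D_i$ is determined before $h_i$ is computed. By lemma 5, each term of the sum has expected absolute value at most $26\rho\sqrt{\ln r}$.

For the first term of (8) we use the growth of balls. For each $b\in A$ within distance $r$ of $a_r$, let $\xi_b$ be the inner product of $h_{r-1}$ with the unit vector along $(-1)^ru_{a_r}-u_b$. Take $\xi_b=0$ if that vector is zero. Let $Y=\max_b|\xi_b|$. Since $a_0$ is one of these nodes, $|\langle g_{r-1},D_r\rangle|\le Y\|D_r\|$.

Fix $a_r$. For a uniform direction we have $\mathbb Ee^{s\xi_b}\le e^{s^2/2}$ for all $s$. Averaging over a centered normal $s$ of variance $1/2$ gives $\mathbb Ee^{\xi_b^2/4}\le\sqrt2$, and hence $\mathbb Ee^{Y^2/4}\le\sqrt2\,r^{r^2}$.

Now use the entropy inequality: the mean of a function $\psi$ under any distribution is at most that distribution's relative entropy with respect to uniform, plus $\ln\mathbb E_{\rm uniform}e^{\psi}$. Apply it to $\psi=Y^2/4$ and $\pi_{a_r}$, and average over $a_r$. By (7),

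$$\mathbb EY^2\le4(K+r^2\ln r+1)\le9r^2\ln r .$$

So the first term of (8) has expectation at most $3r\rho\sqrt{\ln r}$, and (8) gives $2t\le29\rho\sqrt{\ln r}$. Since $B\ge(\ln r)/10$, we have $2t\ge\sqrt{\ln r}/127$. Thus $\rho\ge1/3683$ and $\rho^2\ge2c_1$. □

**Proof of lemma 3:** It remains to find a bundle when (4) holds. An *attempt* at level $j$ runs WALK independently $N=\lceil2^{-j}W\ln^2n\rceil$ times. At the level fixed in (6), its expected time is $\tilde O(W)$.

The displacements lie in $[0,128]$, and $N\ge\ln^2n$. By lemma 6 and Hoeffding's inequality, their average is at least $c_1$ with probability $1-o(1)$.

Only nodes $v\in A$ with $\omega(v)\ge2^j$ are visited. Each $a_i$ equals $v$ with probability at most $\omega(v)/(q_0W)$. So the number of walks visiting $v$ is binomial with mean at most

$$m_v=\frac{N(r+1)\,\omega(v)}{q_0W},\qquad\text{and } m_v\ge\ln^2n.$$

By Chernoff's bound and a union bound, with probability $1-o(1)$ no node $v$ is visited by more than $2m_v$ walks. Its load is then at most $2rm_vW/N=2r(r+1)\omega(v)/q_0\le R\,\omega(v)$.

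Stop an attempt when it has used four times the bound on its expected time. It still produces a bundle with probability at least $1/2$. We do not know the right level, so we make $\lceil\ln^2n\rceil$ attempts at every level, all with this time limit. The conditions defining a bundle can be checked directly. The total time is $\tilde O(W)$, and with high probability a bundle is found. □

## 4. Other Subset Selection Problems

In the shared resource minimization problem of [GP], there are $n$ weighted resources, and each job lists alternative sets of resources. We must choose resources of minimum total weight so that each job has one of its sets chosen in full. With two alternatives per job, [GP] obtains a factor of two.

**Corollary 2:** Suppose each job $j$ has two nonempty alternatives $R_{j,1}$ and $R_{j,2}$. A randomized algorithm achieves ratio $2-\Omega(\sqrt{\log\log n/\log n})$ with probability at least $1-1/n$, in time $\tilde O(n+\sum_j|R_{j,1}||R_{j,2}|)$.

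**Proof:** A set contains $R_{j,1}$ or $R_{j,2}$ exactly when it meets every pair $\{a,b\}$ with $a\in R_{j,1}$ and $b\in R_{j,2}$. A resource lying in both sets is forced. Choose all forced resources, and apply corollary 1 to the graph of the pairs they do not meet. □

The argument does not extend to three or more alternatives, and we claim no improvement there. It depends on the alternation of section 2.1: when a cover contains exactly one end of an edge, the status of either end determines that of the other.

## 5. Appendix: Computing Splits and Vectors

**Proof of lemma 1:** Koufogiannakis and Young [KY] consider covering linear programs with nonnegative coefficients, $k$ nonzero entries and $k'$ rows and columns in total. With high probability they compute feasible primal and dual solutions within a factor $1+\varepsilon$ of optimal, in time $O(k+k'\log k/\varepsilon^2)$. The two solutions certify each other, so repetition makes the failure probability as small as we need.

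We thus obtain $x\in[0,1]^n$ with $x_a+x_b\ge1$ on every edge, and with $\sum_vw(v)x_v$ at most $1+\varepsilon$ times the weight of an optimal cover. For $\theta\in(0,1/2)$, let $V_0=\{v:x_v<\theta\}$ and $V_1=\{v:x_v>1-\theta\}$, and let $V'$ be the rest. All neighbors of $V_0$ lie in $V_1$. For uniform $\theta$, the mean of $2w(V_1)+w(V')$ is $2\sum_vw(v)x_v$. The best $\theta$, found by sorting, therefore gives a split. This is an approximate form of the partition in [NT]. □

**Proof of lemma 2:** We follow [AK]. Let $E$ be the Taylor polynomial of degree $8T$ for $e^{-M/2}$. On each eigenvalue its error is at most $(e/16)^{8T+1}\le e^{-T/2}/50$. Hence $0.9\,e^{-M}\preceq E^2\preceq1.1\,e^{-M}$.

Let $v_a=E\Lambda e_a$ and $\tilde u_a=\Pi v_a$, where $\Pi$ has $d$ rows of independent uniform entries $\pm1/\sqrt d$. Computing all the $\tilde u_a$ takes $O(dT)$ multiplications of a vector by $M$.

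By the Johnson–Lindenstrauss lemma for sign matrices [A], if $C_0$ is large enough then with high probability $\Pi$ changes the squared norm of each vector $v_a\pm v_b$ by a factor in $[0.8,1.2]$. In that case

$$\sum_a\omega(a)\|\tilde u_a\|^2\ge0.72\operatorname{tr}e^{-M},\qquad\|\tilde u_a+s\tilde u_b\|^2\le1.32\,(e_a+se_b)^{\top}\Lambda e^{-M}\Lambda(e_a+se_b).$$

Scale all the vectors by a common factor so that part 1 holds. Part 2 follows because $1.32/0.72<2$.

By (1) and Chernoff's bound, with high probability every $\tilde u_a$ has at least $d/8$ coordinates of absolute value at least $\|v_a\|/(2\sqrt d)$. Then $\|\tilde u_a\|_1\ge\sqrt d\,\|v_a\|/16\ge\sqrt d\,\|\tilde u_a\|/20$, which gives part 3. □
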